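# When Alternating Two Pesticides Is Optimal: Minimal Crop Loss in an Impulsive Model of Integrated Pest Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much crop can be saved in the crop–pest–virus model of Al Basir, Chowdhury and Torres when the mean doses of biopesticide and chemical are fixed and too small for eradication. All schedules are allowed, periodic or not. We assume that some virus is released, and that infected pests feed less than susceptible ones and cannot sustain themselves. We also impose a parameter condition that holds for the values used by those authors. We bound the least long-run crop loss between two explicit quantities. The upper one is realized by an impulsive schedule that alternates long virus phases with long chemical phases. We prove that it is the exact minimum in two cases. In the first, infected pests do not feed and the crop regrows fast enough. In the second, the loss during the virus phase is small, which covers all doses if the virus replicates strongly enough. In both cases, if both agents are used, every double-impulsive schedule misses the minimum by a margin independent of its two periods. For slowly growing crops, the formula can fail.

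## 1. Introduction

A grower who has both a viral biopesticide and a chemical pesticide must decide when to use each. The decision matters most when cost or regulation rules out eradication. The two agents then interfere, because a pest killed by the chemical produces no virus.

Al Basir, Chowdhury and Torres [1] proposed a model in which the agents are applied impulsively with two periods. They studied the stability of its pest-free solution and recommended combined use on the basis of simulations. Interference between pesticides and natural enemies was modelled earlier by Barclay [2], and the effect of timing was examined in [3,4]. Mailleret and Grognard [5] optimized the period of natural enemy releases. Lundström, Zhang and Brännström [6] computed efficient one-off and periodic releases in a crop–pest–pathogen model. Bayen, Rapaport and Tani [7] solved a periodic control problem with prescribed mean input, for one state variable and one control. We know of no exact optimum over all schedules for a model with both agents.

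Here we ask: *for given mean doses, what is the least possible long-run crop loss, and can two fixed periods achieve it?*

Scale the mean doses $a$ (virus) and $b$ (chemical) so that the eradication threshold is $a+b=g$. Let $\ell^*(a)$ be the fraction of crop lost at the steady state with virus alone. Under assumptions (A) and (H) of Section 2, the least loss $\mathcal L(a,b)$ satisfies
$$
\ell^*(a+b)\ \le\ \mathcal L(a,b)\ \le\ \Big(1-\frac bg\Big)\,\ell^*\Big(\frac{a}{1-b/g}\Big).
$$
Our main result is that the right-hand inequality is an equality under either of two further conditions, (C1) and (C2). If $b>0$, no choice of two periods then approaches the optimum.

Several of our tools are classical. Cycling between steady states is a standard device of periodic control [8]. Bounding averages by storage functions comes from dissipativity theory [9,10], and the change of variable in Lemma 2 is of Goh's type [11]. Our construction uses flatness [12] and slow motion along steady states [13]. The main new step is a proof that the time a suppressed pest needs to recover outweighs every gain from transients.

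Section 2 extends the model to arbitrary schedules. Section 3 proves boundedness, the two bounds and the optimality theorem, and then treats slowly growing crops. Section 4 gives a numerical example, and Section 5 discusses the results.

## 2. Derivation of the Control Model

Let $x,y,z,v,s$ denote the crop, susceptible pests, infected pests, virus and chemical. Between applications, the model of [1] is
$$
\begin{aligned}
x'&=rx(1-x/k)-\alpha xy-\phi\alpha xz,\\
y'&=c_1\alpha xy-\lambda yv-dy-m_1sy,\\
z'&=c_2\phi\alpha xz+\lambda yv-(d+\delta)z-m_2sz,\\
v'&=\theta(d+\delta)z-\gamma v,\qquad s'=-\mu s .
\end{aligned}\tag{1}
$$
We take $0\le\phi<1$ and all other parameters positive. In [1], $v$ jumps by $v_i$ every $\tau_1$ days and $s$ jumps by $s_i$ every $\tau_2$ days.

Introduce the variables
$$
X=\frac xk,\quad Y=\frac{\alpha y}r,\quad Z=\frac{\alpha z}r,\quad w=\lambda v,\quad u=m_1s .
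$$
Write $\ell=1-X$ for the crop loss, $N=Y+Z$ for the total pest density and $F=Y+\phi Z$ for the feeding pressure. Set
$$
G=c_1\alpha k,\quad G_2=c_2\phi\alpha k,\quad g=G-d,\quad \nu=d+\delta-G_2,\quad m=\frac{m_2}{m_1},\quad \beta=\frac{\lambda\theta(d+\delta)r}{\gamma\alpha},
$$
and let $p(\ell)=g-G\ell$ and $q(\ell)=\nu+G_2\ell$. With arbitrary applications, the model becomes
$$
\begin{aligned}
X'&=rX(\ell-F),\\
Y'&=Y\,(p(\ell)-w-u),\\
Z'&=wY-(q(\ell)+mu)Z,\\
dw&=\gamma(\beta Z-w)\,dt+\gamma\,d\mathcal A,\qquad du=-\mu u\,dt+\mu\,d\mathcal B .
\end{aligned}\tag{2}
$$

A *schedule with mean doses* $(a,b)$ is a pair of nondecreasing right-continuous functions $\mathcal A,\mathcal B$ such that $\mathcal A(t)/t\to a$ and $\mathcal B(t)/t\to b$. The double-impulsive schedules of [1] have $a=\lambda v_i/(\gamma\tau_1)$ and $b=m_1s_i/(\mu\tau_2)$.

Initial states satisfy $0<X\le1$, $Y>0$ and $Z,w,u\ge0$. These inequalities are preserved by (2). We write $\langle\cdot\rangle$ for the average over $[0,t]$, and $o(1)$ refers to $t\to\infty$ along a fixed solution. For a fixed initial state, define
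$$
\mathcal L(a,b)=\inf\ \liminf_{t\to\infty}\ \langle\ell\rangle ,
$$
where the infimum is over all schedules with mean doses $(a,b)$.

Put
$$
\sigma(\ell)=q(\ell)+\phi p(\ell)=\sigma_0+\varepsilon\ell,\qquad \sigma_0=\nu+\phi g,\qquad \varepsilon=\phi\alpha k(c_2-c_1).
$$
The following assumptions are in force throughout.

**(A)** $g>0$, $\nu>0$, $a>0$, $b\ge0$ and $a+b<g$.

**(H)** Either $\varepsilon=0$, or else $\varepsilon>0$, $r(1-\phi)\le\sigma_0$ and $2(G_2-G)\le\delta$.

Assumption (A) says that susceptible pests can invade the treated crop and that infected pests cannot sustain themselves. Assumption (H) holds if $\phi=0$ or $c_1=c_2$. It also holds for the values used in [1], whatever $\phi\in[0,1)$ is (Section 4).

Finally, define
$$
H(\ell)=\frac{\ell\,p(\ell)}{\sigma(\ell)},\qquad K(\ell)=G\ell+\beta H(\ell).
$$
Both functions are strictly concave on $[0,1]$, since $H''=-2\sigma_0(G\sigma_0+\varepsilon g)/\sigma^3$. Also $K(0)=0$ and $K(g/G)=g$. Hence, for $0<a<g$, the equation
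$$
K(\ell)=g-a
$$
has a unique root $\ell^*(a)$ in $(0,g/G)$, and $K'(\ell^*(a))>0$. This root is the loss at the steady state with release rate $a$ and no chemical, where $F=\ell$, $w=p(\ell)$ and $Z=H(\ell)$. We write
$$
f=\frac bg,\qquad \ell_0=\ell^*\Big(\frac a{1-f}\Big).
$$

## 3. Dynamics of the Controlled Model

### 3.1. Boundedness and the Dose Balance

**Lemma 1.** *There is a constant $M$, independent of the schedule and the initial state, such that $N\le M$ for large $t$. Along every solution, $\inf X>0$, $\ln Y(t)=o(t)$, and*
$$
\langle u\rangle=b+o(1),\qquad \langle F\rangle=\langle\ell\rangle+o(1),\qquad G\langle\ell\rangle+\beta\langle Z\rangle=g-a-b+o(1).\tag{3}
$$

*Proof.* Let $\Gamma=\alpha k\max(c_1,c_2)$. Then $N'\le\Gamma XF-dN$, so
$$
(\Gamma X/r+N)'\le \Gamma/4+d\Gamma/r-d\,(\Gamma X/r+N).
$$
This gives $M$.

While $X\le d/(2\Gamma)$, we have $N'\le-dN/2$ and $(\ln X)'\ge-rN$. During such an interval, $\ln X$ falls by at most $2r\sup N/d$. Thus $\inf X>0$, and the integral of $\ell-F$ over any interval is bounded by a constant.

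Variation of constants gives $w(t),u(t)=o(t)$. Integrating the last two equations of (2) then yields $\langle u\rangle=b+o(1)$ and $\langle w\rangle=a+\beta\langle Z\rangle+o(1)$. Consequently, uniformly for $0\le t_1\le t$,
$$
\ln\frac{Y(t)}{Y(t_1)}=(g-a-b)(t-t_1)-\int_{t_1}^t(G\ell+\beta Z)+o(t).\tag{4}
$$

From (2) we also have
$$
N'\le(g+\nu)Y-\nu N.\tag{5}
$$
Since $F,Z\le N$, the integral in (4) is at most $C+C\int_{t_1}^tY$ for some constant $C$. Choose $0<\eta\le Y(0)$ with $C\eta\le g-a-b$. Let $t_1$ be the last time in $[0,t]$ at which $Y\ge\eta$. Then (4) gives $\ln Y(t)\ge-o(t)$. As $Y$ is bounded, $\ln Y(t)=o(t)$. Taking $t_1=0$ in (4) completes (3). ∎

By (3), minimizing the crop loss amounts to maximizing the mean density of infected pests.

### 3.2. A Lower Bound for Every Schedule

**Lemma 2.** *Along every solution,*
$$
\langle Z\rangle\le\langle H(\ell)\rangle-\frac{\langle uY\rangle}{\sigma(1)}+o(1).\tag{6}
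$$

*Proof.* Let $D=G-G_2$ and $\rho=p+q=\delta+DX$. Define
$$
\Pi(X)=\frac{\delta\ln X+DX}r,\qquad W=(1-\phi)N+\Pi(X),\qquad \widetilde N=\frac{\rho\ell}\sigma=\ell+(1-\phi)H(\ell).
$$
We have $\frac d{dt}\Pi(X)=\rho(\ell-F)$ and $(1-\phi)(pY-qZ)=\rho F-\sigma N$. Therefore
$$
W'=-\sigma(\ell)\,(N-\widetilde N)-(1-\phi)\,u(Y+mZ).\tag{7}
$$

We claim that there is a continuous function $Q\ge1/\sigma(1)$ such that
$$
(N-\widetilde N)\big(1-Q(W)\sigma(\ell)\big)\le0.\tag{8}
$$
If $\varepsilon=0$, take $Q=1/\sigma_0$.

If $\varepsilon>0$, regard $\widetilde W=(1-\phi)\widetilde N+\Pi$ as a function of $X$. By (H), $\rho>0$ and $\vartheta:=r(1-\phi)/\sigma$ lies in $(0,1]$. Differentiation gives
$$
r\,\frac{d\widetilde W}{dX}=\frac\rho X+\vartheta\Big(D\ell-\rho+\frac{\varepsilon\rho\ell}\sigma\Big)\ \ge\ (1-\vartheta)\frac\rho X+\vartheta\,\ell\Big(\frac\delta X+2D\Big).
$$
The right side is positive for $0<X<1$, because $\delta+2D\ge0$. Thus $\widetilde W$ increases from $-\infty$ on $(0,1]$. Let $\xi$ be its inverse, extended by $1$ above $\widetilde W(1)$, and put $Q(W)=1/\sigma(1-\xi(W))$.

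If $N>\widetilde N$, then $W>\widetilde W(X)$, so $\xi(W)\ge X$ and $Q(W)\sigma(\ell)\ge1$. If $N<\widetilde N$, these inequalities are reversed. This proves (8).

Since $W$ is bounded, $\langle Q(W)W'\rangle=o(1)$. Hence (7) and (8) give
$$
\langle N-\widetilde N\rangle\le-(1-\phi)\frac{\langle uY\rangle}{\sigma(1)}+o(1).
$$
Finally, $N-\widetilde N=(F-\ell)+(1-\phi)(Z-H(\ell))$ and $\langle F-\ell\rangle=o(1)$. ∎

**Theorem 1.** *For every initial state, $\mathcal L(a,b)\ge\ell^*(a+b)$.*

*Proof.* By (3), (6) and Jensen's inequality, $g-a-b\le K(\langle\ell\rangle)+o(1)$. The claim follows because $K<g-a-b$ on $[0,\ell^*(a+b))$. ∎

### 3.3. Existence of Alternating Schedules

**Theorem 2.** *From every initial state, there is a purely impulsive schedule with mean doses $(a,b)$ for which $\langle\ell\rangle\to(1-f)\ell_0$.*

*Proof.* We first construct smooth positive rates $A=\mathcal A'$ and $B=\mathcal B'$, and then replace them by impulses.

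*Step 1. Solving for the rates.* Prescribe smooth positive functions $F(t)$ and $\zeta(t)$. Put $Y=F/(1+\phi\zeta)$, $Z=\zeta Y$ and $\omega=Y'/Y$. Let $\ell$ solve
$$
\ell'=r(1-\ell)(F-\ell).\tag{9}
$$
Then (2) holds exactly with
$$
u=\frac{p-\omega-\zeta'-(q+\omega)\zeta}{1+m\zeta},\quad w=p-\omega-u,\quad A=w+\frac{w'}\gamma-\beta Z,\quad B=u+\frac{u'}\mu.\tag{10}
$$
The rates are continuous functions of $(\ell,F,\zeta,\omega,\omega',\zeta',\zeta'')$, up to and including $F=0$. At rest, meaning that $\ell=F$ and the last four arguments vanish, they are
$$
A=\zeta\Big(\frac{q+mp}{1+m\zeta}-\frac{\beta F}{1+\phi\zeta}\Big),\qquad B=\frac{p-q\zeta}{1+m\zeta}.\tag{11}
$$

Both expressions are affine in $F$, and the second is decreasing in $F$. So the set of positive pairs $(F,\zeta)$ at which both are positive has the form
$$
\mathcal O=\{0<\zeta<g/\nu,\ \ 0<F<F_{\max}(\zeta)\},
$$
where $F_{\max}$ is continuous and takes values in $(0,1)$. This set is open and connected. Its closure contains the two points

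- $P_v=(\ell_0,\,p(\ell_0)/q(\ell_0))$, where $(A,B)=(a/(1-f),\,0)$;
- $P_c=(0,0)$, where $(A,B)=(0,g)$.

By (9), waiting at a point of $\mathcal O$ makes $\ell$ tend monotonically to $F$. Also by (9), a small value of $|\ell-F|$ stays small during slow motion. By continuity, we can therefore travel between any two points of $\mathcal O$ in finite time with positive rates.

*Step 2. Entering $\mathcal O$.* From the given initial state, apply $A=B=g/2+\eta$ with $\eta>0$ small. Then $\limsup\omega\le-2\eta$, so $Y\to0$. By (5) and (2), it follows that $N\to0$, $\ell\to0$ and $w,u\to g/2+\eta$. Hence $\omega\to-2\eta$ and $\omega'\to0$.

The equation $\zeta'=w-(q+mu+\omega)\zeta$ shows that $\zeta',\zeta''\to0$ and that $\zeta$ tends to a limit $g/(2\nu+mg)+O(\eta)$. At $(F,\zeta)=(0,\,g/(2\nu+mg))$, both rates in (11) equal $g/2$. For small $\eta$ and at a late time, we may therefore multiply $\omega$ and $\zeta'$ by a smooth cutoff over one unit of time while keeping the rates positive. The motion stops at a point of $\mathcal O$.

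*Step 3. Alternating.* Choose points $P_v^j\to P_v$ and $P_c^j\to P_c$ in $\mathcal O$. The $j$th cycle waits at $P_v^j$, travels to $P_c^j$, waits there and returns. Take the waiting times in the ratio $(1-f):f$, with a total long enough that the averages of $(A,B,F)$ over a cycle tend to $(a,b,(1-f)\ell_0)$ as $j\to\infty$.

Repeat the $j$th cycle many times before moving to $P_v^{j+1}$. Specifically, continue until the elapsed time exceeds $j$ times the duration and doses of that move and of one cycle of the next kind. The running averages then converge to the same limits. By (3), $\langle\ell\rangle\to(1-f)\ell_0$.

*Step 4. Passing to impulses.* The quantities $(X,X',X'',Z,Z')$ are local coordinates on the state space. Indeed, they determine $Y$ and $Y'$. They then determine $(w,u)$ through a linear system with determinant $Y(Y+mZ)\ne0$. The rates are smooth functions of these coordinates and of $X'''$ and $Z''$.

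Fix an interval $[n,n+1]$, and perturb $X$ and $Z$ near its right end by small polynomials times a cutoff. This gives a continuous family of positive rates, indexed by the points $\chi$ of a small closed ball around the constructed state at time $n+1$. The member with index $\chi$ steers the constructed state at time $n$ to $\chi$.

Divide the interval into short cells, and replace the dose in each cell by one impulse. As the mesh tends to zero, the cumulative doses converge uniformly. So do the solutions, by Gronwall's inequality in the variables $X,Y,Z,w-\gamma\mathcal A,u-\mu\mathcal B$. The resulting endpoint is thus a continuous function of $\chi$ that is uniformly close to $\chi$. By Brouwer's theorem, it equals the centre of the ball for some $\chi$.

Do this for every $n$, with radii and meshes so small that the changes in the doses and in $\ell$ tend to zero as $n\to\infty$. The limiting averages are unchanged. ∎

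For $b=0$, Theorems 1 and 2 give $\mathcal L(a,0)=\ell^*(a)$. Thus no pattern of virus releases improves on the steady state.

### 3.4. Optimality of Alternation

Put $\kappa=G\ell_0/g\in(0,1)$ and $\Phi(\eta)=\eta-1-\ln\eta$.

**Theorem 3.** *There is a number $\ell_\flat\in(0,g/G)$, depending only on $r,g,G,G_2,\nu,\phi$, with the following property. Suppose that one of these conditions holds:*

**(C1)** $\ \phi=0$ *and* $\ \displaystyle r\,\Phi\big(\kappa(2-\kappa)\big)>\frac{g\,(2-\kappa)^2}{2\,(1-(2-\kappa)\ell_0)}$;

**(C2)** $\ \ell_0\le\ell_\flat$.

*Then there are constants $c,Y_1>0$, independent of the schedule and the initial state, such that every solution with mean doses $(a,b)$ satisfies*
$$
\langle\ell\rangle\ \ge\ (1-f)\ell_0+c\,\big\langle\,uY+w\,(1-Y/Y_1)_+\big\rangle-o(1).\tag{12}
$$
*In particular, for every initial state,*
$$
\mathcal L(a,b)=\Big(1-\frac bg\Big)\,\ell^*\Big(\frac a{1-b/g}\Big).\tag{13}
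$$

For $\phi=0$ and any given doses, (C1) holds when $r$ is large and the other parameters of (2) are fixed. Condition (C2) holds for fixed $a$ when $a+b$ is close to $g$. It holds for all doses in (A) when $\beta\ge\sigma(\ell_\flat)/\ell_\flat$, because then $K(\ell_\flat)\ge g$.

*Proof.* Subtracting the tangent of $H$ at $\ell_0$ gives the identity
$$
H(\ell)=H'(\ell_0)\,\ell+h\,e(\ell),\tag{14}
$$
where
$$
h=\frac{\ell_0^2\,(G\sigma_0+\varepsilon g)}{\sigma(\ell_0)^2},\qquad e(\ell)=1-\frac{\sigma_0}{\sigma(\ell)}\Big(1-\frac\ell{\ell_0}\Big)^2\le1 .
$$
Put $Y_c=h\,\sigma(1)/g$.

*Step 1. A bounded storage function.* We find constants $Y^\sharp>Y_c$ and $T>0$ such that
$$
\Phi(Y_c/Y^\sharp)>gT.\tag{15}
$$
We also find, along each solution, a locally Lipschitz function $S(t)\in[0,T]$ such that
$$
e(\ell)-\frac{G\ell}g\Big(1-\frac Y{Y_c}\Big)_++S'\le\frac Y{Y^\sharp}\qquad\text{a.e. on }\{Y<Y^\sharp\}.\tag{16}
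$$
For a level $L\in(0,1)$, to be chosen in each case, define
$$
I(\ell)=\int_0^\ell\frac{(L-\eta)_+}{1-\eta}\,d\eta,\qquad J=\frac{L^2}{2(1-L)}.
$$
Then $0\le I\le J$, and (9) gives $\frac d{dt}I(\ell)=r(L-\ell)_+(F-\ell)$.

*Case (C1).* Here $F=Y$ and $Y_c=G\ell_0^2/g=\kappa\ell_0$. Take
$$
L=(2-\kappa)\ell_0,\qquad S=\frac{I(\ell)}{r\ell_0^2},\qquad T=\frac J{r\ell_0^2},\qquad Y^\sharp=\frac{\ell_0^2}L .
$$
Note that $Y^\sharp<L<g/G<1$. The left side of (16), multiplied by $\ell_0^2$, is at most
$$
\ell(L-\ell+Y)+(L-\ell)_+(Y-\ell)=LY+(\ell-L)_+(Y-\ell).
$$
This is at most $LY$ when $Y<Y^\sharp$, which proves (16). Since $Y_c/Y^\sharp=\kappa(2-\kappa)<1$, inequality (15) is exactly (C1).

*Case (C2).* Take $L=2\ell_0+\varepsilon\ell_0^2/\sigma_0$, which is less than $1$ for small $\ell_0$. Then
$$
\ell_0^2\,e(\ell)=\frac{\sigma_0}{\sigma(\ell)}\,\ell(L-\ell)\le\ell(L-\ell)_+ .
$$
Let $P=\phi N$, so that $F=(1-\phi)Y+P$. Define
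$$
\varpi(P)=1-\frac{\min(P,2L)}L,\qquad R(P)=\frac{(2L-P)_+^2}{4L},
$$
$$
\Sigma(\ell,P)=\frac{J-\varpi(P)\,(J-I(\ell))}r+\frac1\nu\int_0^PR .
$$
These definitions give
$$
0\le\Sigma\le\frac{2J}r+\frac{2L^2}{3\nu},\qquad \frac{R(P)}\nu\le\partial_P\Sigma\le\frac J{rL}+\frac L\nu .
$$
We also have
$$
(L-\ell)_+\big[\ell+\varpi(P)(P-\ell)\big]\le P\,R(P).\tag{17}
$$
For $\ell<L$ and $P<2L$, the left side equals $(P/L)(L-\ell)(L-P+\ell)$, so (17) follows from $4\eta_1\eta_2\le(\eta_1+\eta_2)^2$. In the other cases the left side is nonpositive.

Along a solution, $\Sigma'=\varpi(P)(L-\ell)_+(F-\ell)+\partial_P\Sigma\cdot P'$ almost everywhere. By (5), $P'\le\phi(g+\nu)Y-\nu P$. Combining these facts with (17), we obtain
$$
\ell(L-\ell)_++\Sigma'\le C_1Y,\qquad C_1=(1-\phi)L+\phi(g+\nu)\Big(\frac J{rL}+\frac L\nu\Big).
$$
Thus (16) holds with
$$
S=\frac\Sigma{\ell_0^2},\qquad T=\frac1{\ell_0^2}\Big(\frac{2J}r+\frac{2L^2}{3\nu}\Big),\qquad Y^\sharp=\frac{\ell_0^2}{C_1}.
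$$
As $\ell_0\to0$, $T$ stays bounded, while $Y_c/Y^\sharp=O(\ell_0)$. We choose $\ell_\flat$ so that $L<1$, $Y_c<Y^\sharp$ and (15) hold for all $\ell_0\le\ell_\flat$.

*Step 2. Recovery time pays for the storage.* By (15), we can fix $Y_1\in(Y_c,Y^\sharp)$ with $\Phi(Y_1/Y^\sharp)\ge gT$. Put
$$
\psi=\Big(1-\frac Y{Y_1}\Big)_+,\qquad \Delta=e(\ell)-1+\frac{\psi\,p(\ell)}g .
$$
We claim that $\int_0^t\Delta\le T$ for all $t$.

Where $Y\ge Y_1$, we have $\Delta\le0$. It remains to consider those components $E$ of $\{Y<Y^\sharp\}\cap[0,t]$ that contain a point with $Y<Y_1$. Since $\psi\ge(1-Y/Y_c)_+$, inequality (16) gives
$$
\int_E\Delta\le T-\int_E\Big[\min\Big(1,\frac Y{Y_1}\Big)-\frac Y{Y^\sharp}\Big].\tag{18}
$$
The bracket is nonnegative on $E$.

Every such component, except possibly the last, ends with a passage of $Y$ from $Y_1$ to $Y^\sharp$. Because $Y'\le gY$, this passage contributes at least
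$$
\frac1g\int_{Y_1}^{Y^\sharp}\Big(1-\frac\eta{Y^\sharp}\Big)\frac{d\eta}\eta=\frac{\Phi(Y_1/Y^\sharp)}g\ge T
$$
to the last integral in (18). So $\int_E\Delta\le0$ for these components, and $\int_E\Delta\le T$ for the last one. This proves the claim.

*Step 3. Conclusion.* The function $\Psi(Y)=\int_{Y_1}^Y(1-\eta/Y_1)_+\,d\eta/\eta$ satisfies $|\Psi(Y)|\le|\ln(Y/Y_1)|$, which is $o(t)$ by Lemma 1. Averaging its time derivative gives
$$
\langle\psi\,p(\ell)\rangle=\langle\psi\,(w+u)\rangle+o(1).\tag{19}
$$
Moreover, $\langle u\psi\rangle\ge b-\langle uY\rangle/Y_1+o(1)$. Step 2 therefore yields
$$
\langle e(\ell)\rangle\le1-f-\frac{\langle w\psi\rangle}g+\frac{\langle uY\rangle}{gY_1}+o(1).
$$
Insert this and (14) into (6), using $1/\sigma(1)=h/(gY_c)$. With $\Omega=w\psi+(1/Y_c-1/Y_1)\,uY$, we get
$$
\langle Z\rangle\le H'(\ell_0)\langle\ell\rangle+(1-f)h-\frac hg\langle\Omega\rangle+o(1).
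$$
By the definition of $\ell_0$ and by (14),
$$
g-a-b=(1-f)K(\ell_0)=(1-f)\big(K'(\ell_0)\ell_0+\beta h\big).
$$
The balance (3) now gives
$$
K'(\ell_0)\big(\langle\ell\rangle-(1-f)\ell_0\big)\ge\frac{\beta h}g\langle\Omega\rangle-o(1).
$$
Since $K'(\ell_0)>0$, this is (12). Together with Theorem 2, it gives (13). ∎

The remainder in (12) separates the schedules of [1] from the optimum.

**Corollary 1.** *Assume (C1) or (C2), and let $b>0$. There is $c_0>0$ such that*
$$
\liminf_{t\to\infty}\ \langle\ell\rangle\ge\mathcal L(a,b)+c_0
$$
*for every schedule with mean doses $(a,b)$ that releases the virus at a constant rate or in equal periodic impulses. The constant $c_0$ does not depend on the period $\tau_1$, the chemical schedule or the initial state.*

*Proof.* By (12), it suffices to bound $\liminf\langle uY+w\psi\rangle$ below by a uniform positive constant.

*Case I. Long periods.* Let $\tau_1\ge1$. Each release raises $w$ by $\gamma a\tau_1$. On the following unit interval, $\int w\ge a\tau_1(1-\exp(-\gamma))$. At late times we also have $\int wY\le(g+1)M$ on this interval, since $wY\le gY-Y'$. Hence
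$$
\liminf\ \langle w\psi\rangle\ge a\big(1-\exp(-\gamma)\big)-\frac{(g+1)M}{Y_1\tau_1}.
$$
This is uniformly positive for $\tau_1\ge\tau_0$, if $\tau_0$ is large enough.

*Case II. Periods $\tau_1\le\tau_0$, or a constant rate.* Here $\liminf w\ge w_0:=a\gamma\tau_0/(\exp(\gamma\tau_0)-1)$. By (19), $\langle u\psi\rangle\le g\langle\psi\rangle+o(1)$. Therefore
$$
b\le\langle u\psi\rangle+\frac{\langle uY\rangle}{Y_1}+o(1)\le\frac g{w_0}\langle w\psi\rangle+\frac{\langle uY\rangle}{Y_1}+o(1),
$$
which gives the required bound. ∎

### 3.5. Slowly Growing Crops

Formula (13) cannot hold under (A) and (H) alone.

**Proposition 1.** *Let $b>0$ and $\eta>0$, and fix all parameters of (2) except $r$. For all small $r$, there is a positive periodic solution, driven by positive periodic rates, whose mean doses are within $\eta$ of $(a,b)$ and whose mean loss is $\ell^*(a+b)$.*

*Proof.* Put $\ell_1=\ell^*(a+b)$, $p_1=p(\ell_1)$ and $q_1=q(\ell_1)$. Then $p_1=a+b+\beta H(\ell_1)$, so $f_1:=b/p_1$ lies in $(0,1)$.

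Evaluate (10) and (11) with $\ell$ frozen at $\ell_1$. The set where both rates in (11) are positive is again open and connected. Its closure contains $(0,0)$, where $(A,B)=(0,p_1)$. It also contains $(\ell_1/(1-f_1),\,p_1/q_1)$, where $(A,B)=(a/(1-f_1),\,0)$.

Alternate slowly between points near these two, with waiting times in a ratio near $f_1:(1-f_1)$. This gives a smooth periodic path $(F,\zeta)$ whose frozen rates are positive and have means within $\eta/2$ of $(a,b)$. Adjust the ratio so that $F$ has mean exactly $\ell_1$.

Now fix this path. The equation $X'=rX(1-F-X)$ is linear in $1/X$ and has a positive periodic solution. That solution has mean $1-\ell_1$ and derivative $O(r)$. As $r\to0$, we therefore have $\ell\to\ell_1$ and $\ell'\to0$ uniformly. Hence the true rates (10) converge uniformly to the frozen ones. ∎

For $b>0$, strict concavity gives $K((1-f)\ell_0)>(1-f)K(\ell_0)=g-a-b$. Thus $\ell^*(a+b)<(1-f)\ell_0$. Both sides are continuous in the doses, so for small $\eta$ the solutions of Proposition 1 violate (13). They also approach the bound of Theorem 1 as $\eta\to0$.

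## 4. Numerical Example

We use the values listed with Figure 1 of [1]:
$$
r=0.1,\quad k=1,\quad \alpha=0.2,\quad c_1=0.5,\quad c_2=0.8,\quad d=0.05,
$$
$$
\delta=0.2,\quad \lambda=0.35,\quad \gamma=0.15,\quad m_1=0.8,\quad m_2=0.6 .
$$
Then $G=0.1$, $g=0.05$ and $\nu=0.25-0.16\phi>0$. Also $\varepsilon=0.06\phi\ge0$, $\sigma_0=0.25-0.11\phi>r$ and $2(G_2-G)<0.12<\delta$. So (H) holds for every $\phi\in[0,1)$.

That list does not specify $\phi$, $\theta$ or $\mu$. Our formulas involve $\mu$ only through $b$, and they do not need the restriction $\theta<1$ used in [1]. We take $\phi=0$. Condition (C1) then reads
$$
\Phi\big(4\ell_0(1-\ell_0)\big)>\frac{(1-\ell_0)^2}{(1-\ell_0)^2+\ell_0^2}.
$$
It holds for $\ell_0\le0.04$, because $\Phi(0.1536)>1.02$. The loss $\ell^*(a)$ solves
$$
a=(0.05-0.1\ell)(1-7\theta\ell/6).
$$
Hence (13) holds for every $\theta$ when $a/(1-f)\ge0.046$. It holds for all doses in (A) when $\theta\ge22$.

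Take $\theta=60$, $a=0.00294$ and $b=0.04$. Then $f=0.8$ and $\ell_0=0.01$. The steady state with both agents solves $a=(0.01-0.1\ell)(1-62.5\ell)$. Solving these quadratic equations gives the following losses.

| Regime | Long-run crop loss |
|---|---|
| Steady state with virus dose $a$ and no chemical | 1.34% |
| Steady state with doses $a$ and $b$ applied together | 1.07% |
| Alternation with the same mean doses $a$ and $b$ (the minimum) | 0.20% |

With the same amounts of both pesticides, alternation reduces the loss by a factor of more than five.

## 5. Discussion and Conclusions

Under (A), (H) and either (C1) or (C2), we have found the least long-run crop loss over all schedules with given mean doses. It is attained by a schedule that, in the limit, uses the chemical alone at its threshold rate for a fraction $b/g$ of the time. The virus is used alone for the rest.

Inequality (12) explains this structure. Two things are wasteful: killing susceptible pests that could have produced virus, and keeping virus in the field when hosts are scarce. Periodic releases cannot avoid both, so no tuning of $\tau_1$ and $\tau_2$ closes the gap.

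The optimal schedule has practical limitations. Its phases are long, it depends on the initial state, and it may follow steady states that are unstable without feedback. It also drives the pest to very low densities, where immigration would matter.

When $b>0$ and neither (C1) nor (C2) holds, we have only the two bounds of Theorems 1 and 2. For $\phi=0$, the upper bound is exact for fast crops and the lower bound is approached for slow ones. The exact value at intermediate growth rates remains open, as does the problem when (H) fails.
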